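# Rates of convergence for a Halpern-type Proximal Point Algorithm with a Gaussian right-hand side in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohlenbach obtained a rate of metastability for the Halpern-type proximal point algorithm in uniformly convex and uniformly smooth Banach spaces. We study the inclusion $f\in Ax$ for an m-accretive operator $A$ on an arbitrary separable Banach space. We assume that $f$ is drawn from a Gaussian measure of full support and that the inclusion is almost surely solvable. For slowly varying parameters the algorithm then converges strongly for almost every $f$, with an explicit rate of convergence outside a set of prescribed small measure. The operator enters this rate only through a modulus for the approximation of the solution by elements of the Cameron–Martin space. For a polynomial modulus and standard parameters the rate is quasi-polynomial. Slow variation can be replaced by a lower bound on the step sizes in uniformly convex and uniformly smooth spaces, but not in general.

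**Keywords:** Accretive operators, proximal point algorithm, rates of convergence, Gaussian measures, mutual information, vanishing discount.

**Mathematics Subject Classification (2020):** 47H06, 47J25, 60B11, 49L25

## 1 Introduction

Let $A$ be an m-accretive operator on a real Banach space $X$, let $f\in X$, and let $J^f_\lambda x:=(I+\lambda A)^{-1}(x+\lambda f)$ be the resolvent of $A-f$. The Halpern-type Proximal Point Algorithm (HPPA) for the inclusion $f\in Ax$, with anchor $u$, is

$$(*)\qquad x_{n+1}:=\alpha_nu+(1-\alpha_n)J^f_{\lambda_n}x_n,$$

where $\lambda_n>0$, $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Suppose that a solution exists and that $\inf\lambda_n>0$. Aoyama and Toyoda [1] proved that $(x_n)$ converges strongly if $X$ is uniformly convex with a uniformly Gâteaux differentiable norm. Their argument rests on Reich's theorem [18] that the curve $z_s(f):=J^f_{1/s}u$ converges as $s\downarrow0$. For uniformly convex and uniformly smooth spaces, Kohlenbach [12] turned a rate of metastability for such a curve (see [14, 20]) into one for $(x_n)$.

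This theory has two limitations. First, metastability provides long intervals on which the sequence hardly moves, but no index from which on it is close to its limit. Computable rates of convergence fail to exist already on the real line ([17]). Secondly, Reich's theorem fails even in $\ell_1^2$ (Example 14), while many accretive operators of interest act on $L^1$ or $C(K)$. In general spaces one has rates for the residuals ([8]), and rates for the iterates under additional hypotheses such as uniform accretivity ([13]).

We show that both limitations are caused by exceptional right-hand sides. Let $X$ be any separable Banach space. Draw $f$ once from a Gaussian measure of full support, and assume that a solution $p(f)$ exists almost surely. Theorem 10 states:

- The solution is almost surely unique, and $z_s(f)\to p(f)$.
- The HPPA converges to $p(f)$ almost surely if $\alpha_n/\lambda_{n+1}$ tends to $0$ and varies slowly (condition (R) below). In uniformly convex and uniformly smooth spaces, $\inf\lambda_n>0$ may be assumed instead.
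- Each of these limits has an explicit rate of convergence outside a set of prescribed small probability.

The only information on $A$ in these rates is a modulus $\beta$ which says how well $p(f)-u$ is approximated by the Cameron–Martin space. Such a modulus always exists, and an a priori regularity estimate for the solution provides one. We assume neither compact resolvents nor an error bound.

For example, let $\beta(\eta)=B\eta^{-a}$, $\alpha_n=1/(n+1)$, $\lambda_n=1$, $x_0=u$ and $\sigma\ge\max\{1,\mathbb E\|f\|\}$. Then with probability at least $1-\delta$,

$$\|x_n-p(f)\|\le\varepsilon\quad\text{for all}\quad n\ge\exp\Big(C_a\log^2\frac{e\sigma B}{\varepsilon\delta}\Big),$$

where $C_a$ depends on $a$ alone (Corollary 12). The dependence on $B$ has to be at least linear (Example 15). We do not know whether it can be made polynomial.

As an application we treat the vanishing discount limit for Hamilton–Jacobi equations on the torus. The limit exists for convex coercive Hamiltonians ([6]) and can fail to exist for nonconvex ones ([26]). For every continuous Hamiltonian of at least linear growth and a standard Gaussian potential we obtain almost sure convergence, with a rate modulo constants (Corollary 13).

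Uniqueness for generic right-hand sides was studied for monotone operators by Zarantonello [24] and for nonexpansive maps of finite-dimensional spaces by Hochart [10]. The closest quantitative results known to us are finite-dimensional as well. They are the smoothed analysis of deterministic games by Loff and Skomra [15, 16] and the use of random tilts for monotone operators on $\mathbb R^d$ in [2].

Our main step is Lemma 6. It shows that $p(f)$ can be predicted from a noisy observation of $f$, at a noise level which depends on $A$ only through $\beta$. Given an approximation of $p(f)$, we use accretivity to construct a somewhat coarser one which carries much less information about $f$, and we iterate this. Selecting a scale by the chain rule for mutual information is familiar from Tao's entropy decrement argument [21], and conditioning on Gaussian observations from stochastic localization ([7]).

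## 2 Preliminaries

Throughout, $X$ is a real separable Banach space and $A\subseteq X\times X$ is m-accretive. This means that for all $\lambda>0$ we have $R(I+\lambda A)=X$ and

$$(1)\qquad\|x-x'\|\le\|x-x'+\lambda(g-g')\|\qquad\text{for all }(x,g),(x',g')\in A.$$

The map $J^f_\lambda$ is nonexpansive, and its fixed points are the solutions of $f\in Ax$. The point $z=z_s(f)$ is characterized by $f+s(u-z)\in Az$. If $g\in Ax$, then $x=J^f_{1/s}(x+(g-f)/s)$, and so

$$(2)\qquad\|z_s(f)-x\|\le\|u-x+(f-g)/s\|.$$

We write $\|x\|_\wedge:=\min\{1,\|x\|\}$. This function is subadditive.

Let $\mu$ be a centered Gaussian measure on $X$ with full support. (A mean can be absorbed into $A$.) Its Cameron–Martin space $(H,|\cdot|)$ is dense in $X$, and $B_H$ denotes the closed unit ball of $H$. In probabilistic statements $f$ has law $\mu$, and $\sigma\ge\max\{1,\mathbb E\|f\|\}$ is a real number.

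For each finite-dimensional subspace $E\subseteq H$ there is a decomposition $f=\xi+f^\perp$ into independent centered measurable functions of $f$, where $\xi$ is a standard Gaussian vector of $(E,|\cdot|)$ (see [4]). Jensen's inequality, and its special case $E=\mathbb Rh$, give

$$(3)\qquad\mathbb E\|\xi\|\le\sigma,\qquad\|h\|\le2\sigma|h|\quad(h\in H).$$

**We assume that $\mu$-almost every $f$ lies in $R(A)$.** The graph of $A$ is closed. By the Jankov–von Neumann selection theorem ([11], Theorem 18.1) there are therefore a Borel set $X_0$ of full measure and a Borel map $p:X\to X$ with $g\in Ap(g)$ for all $g\in X_0$. We fix such a map.

**Definition 1.** *A function $\beta:(0,1]\to[1,\infty)$ is a modulus of approximation (for the anchor $u$) if*

$$\forall\eta\in(0,1]\quad\mathbb E\min\{1,\operatorname{dist}(p(f)-u,\beta(\eta)B_H)\}<\eta,$$

*where the distance is taken in $X$.*

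Such a modulus exists for every $u$, by the density of $H$ and dominated convergence.

The scalars in $(*)$ are described by the same data as in [12]. These are a rate of convergence $\zeta$ for $\alpha_n\to0$ and a function $S$ with $S(\varepsilon,N)\ge N$ and $\prod_{i=N}^{S(\varepsilon,N)}(1-\alpha_i)\le\varepsilon$.

**Definition 2.** *The parameters satisfy condition* (R)*, with a constant $M\ge1$ and a rate $\zeta'$, if $s_n:=\alpha_n/\lambda_{n+1}$ tends to $0$ with rate $\zeta'$ and*

$$|\log(s_{n+1}/s_n)|\le M\alpha_n\qquad(n\in\mathbb N).$$

This holds for $\alpha_n=(n+1)^{-a}$ and $\lambda_n=(n+1)^c$ whenever $0<a\le1$ and $c>-a$.

The following moduli are needed only in the uniformly convex and uniformly smooth case.

**Lemma 3** (see [12], Lemmas 3 and 4)**.** *Let $X$ be uniformly convex and uniformly smooth, with normalized duality map $J$. There are positive functions $\omega_J,\omega_S$, explicit in the moduli of $X$, with the following properties.*

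1. *If $\|x\|,\|y\|\le c$ and $\|x-y\|\le\omega_J(c,\varepsilon)$, then $\|Jx-Jy\|\le\varepsilon$.*
2. *If $T$ is a resolvent of an accretive operator, $\|x-y\|\le c$ and $\|x-y\|-\|Tx-Ty\|<\omega_S(c,\varepsilon)$, then $\|(x-y)-(Tx-Ty)\|<\varepsilon$.*

All random variables take values in standard Borel spaces. We write $D$ for relative entropy and $I(L;Y\mid V)$ for conditional mutual information, with natural logarithms, and we put

$$\iota(L;Y\mid V):=\sqrt{2I(L;Y\mid V)}.$$

We use the chain rule, the data processing inequality and Pinsker's inequality $d_{TV}\le\sqrt{D/2}$, where $d_{TV}$ is the supremum of the differences of probabilities (see [9]). We also use that for every probability kernel $\gamma_V$,

$$(4)\qquad I(L;Y\mid V)\le\mathbb E\,D\big(\operatorname{law}(Y\mid V,L)\,\big\|\,\gamma_V\big),$$

with equality if $\gamma_V=\operatorname{law}(Y\mid V)$. A *fresh* variable is a uniform variable on $[0,1]$ which is independent of all variables introduced before it.

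## 3 Quantitative lemmas

The first lemma says that a small translation of a Gaussian vector reveals little additional information about the translating vector, however the two are correlated.

**Lemma 4.** *Let $E$ be a finite-dimensional Euclidean space and let $L$ take finitely many values in $E$, all of norm at most $\beta$. Suppose that, given $V$, the vector $W$ has law $\gamma_V=N(c(V),R^2\mathrm{Id})$ with a constant $R>0$. Then for $t\ge0$,*

$$\iota(L;W+tL\mid V)\le\iota(L;W\mid V)+t\beta/R.$$

**Proof:** Fix a value of $V$ and a value $q$ of $L$ of positive conditional probability. The corresponding conditional law $\nu$ of $W$ has a bounded density with respect to $\gamma:=\gamma_V$. Let $c(V)+v$ be its mean, and let $\nu^h$ be its translate by $h\in E$. Differential entropy is invariant under translations, so

$$D(\nu^h\|\gamma)=D(\nu\|\gamma)+\frac{2\langle v,h\rangle+|h|^2}{2R^2}.$$

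The left-hand side is nonnegative. Taking $h=-v$ gives $|v|\le R\sqrt{2D(\nu\|\gamma)}$. Taking $h=tq$ then gives

$$2D(\nu^{tq}\|\gamma)\le\Big(\sqrt{2D(\nu\|\gamma)}+t\beta/R\Big)^2.$$

Integrate over $(V,L)$ and apply (4) and Minkowski's inequality. □

**Lemma 5.** *Let $f,V,Y,L$ be random variables, where $L$ takes finitely many values. Let $L'$ be a conditionally independent copy of $L$ given $(V,Y)$. There is a function $\tilde L$ of $(V,L)$ and a fresh variable such that $(L,\tilde L)$ has the law of $(L,L')$ and*

$$I(\tilde L;f\mid V)\le I(L;Y\mid V).$$

**Proof:** Draw $\tilde L$ from the conditional law of $L'$ given $(V,L)$. Then $(V,L,\tilde L)$ has the law of $(V,L,L')$, and $\tilde L$ is conditionally independent of $f$ given $(V,L)$. Two applications of the data processing inequality give

$$I(\tilde L;f\mid V)\le I(\tilde L;L\mid V)=I(L';L\mid V)\le I(Y;L\mid V).\qquad\square$$

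We now define the function on which all our rates are based. Let $\beta$ be a modulus of approximation, let $\rho\in(0,1]$ and let $j\ge1$ be an integer. Put

$$(5)\qquad\eta:=\frac{\rho}{6\cdot5^j},\quad K:=\frac{10\sigma\beta(\eta)}{\eta\rho},\quad m:=\max\{4,\lceil K^{2/j}\rceil\},\quad\Gamma_j(\rho):=\frac{\rho}{\beta(\eta)K^{jm}}.$$

**Lemma 6.** *On an extension of the probability space there is a random vector $L$ with finitely many values such that*

*(i) $\mathbb E\|p(f)-u-L\|_\wedge\le\rho$;*

*(ii) $d_{TV}\big(\operatorname{law}(L,f-tL),\operatorname{law}(L,f)\big)\le\rho t/\Gamma_j(\rho)$ for all $t\ge0$.*

**Proof:** Write $w:=p(f)-u$ and

$$\beta:=\beta(\eta),\qquad\kappa:=\frac\eta{2\sigma},\qquad\Lambda:=\frac\beta\kappa.$$

Thus $K=5\Lambda/\rho\ge2$. By Definition 1, separability and dominated convergence, there is a finite set $Q\subseteq\beta B_H$ with $\mathbb E\min\{1,\operatorname{dist}(w,Q)\}\le\eta$. Choose a finite-dimensional subspace $E\ne\{0\}$ of $H$ which contains $Q$, and decompose $f=\xi+f^\perp$ accordingly.

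Let $G_0,G_1,\dots$ be standard Gaussian vectors in $E$, independent of each other and of $f$. Define

$$W_k:=\xi+K^{-k}G_k\quad(k\ge1),\qquad V_k:=(f^\perp,W_1,\dots,W_k)\quad(k\ge0).$$

Given $V_k$, the vector $\xi$ is Gaussian with covariance $R_k^2\mathrm{Id}$, where

$$(6)\qquad R_k=\Big(\sum_{i=0}^kK^{2i}\Big)^{-1/2}\ge\tfrac12K^{-k}.$$

Hence, given $V_k$, the vector $W_{k+1}$ is Gaussian with covariance $(R_k^2+K^{-2k-2})\mathrm{Id}$.

Call a $Q$-valued variable $L$ a *$k$-label* if $(G_i)_{i>k}$ is independent of $(f,V_k,L)$. A $k$-label is also an $l$-label for every $l\ge k$. The *error* of $L$ is $e(L):=\mathbb E\|w-L\|_\wedge$.

*Step 1: there is a $0$-label $\tilde L$ with $e(\tilde L)\le2\eta$ and $\iota(\tilde L;f\mid V_0)\le\Lambda$.*

Let $L$ be a point of $Q$ nearest to $w$, with ties broken in a fixed order. Then $e(L)\le\eta$. Put $Y:=\kappa G_0+L$. Since $G_0$ is independent of $(L,V_0)$, Lemma 4 gives $\iota(L;Y\mid V_0)\le\beta/\kappa=\Lambda$.

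Let $(L',G_0')$ be a conditionally independent copy of $(L,G_0)$ given $(V_0,Y)$. Then $L-L'=\kappa(G_0'-G_0)$ almost surely, so $\mathbb E\|L-L'\|\le2\kappa\sigma=\eta$ by (3). Lemma 5 provides $\tilde L$.

*Step 2: for every $k$-label $L$ there are $l\in[k,k+m-1]$ and an $l$-label $\tilde L$ with*

$$(7)\qquad e(\tilde L)\le5e(L)+\eta,\qquad\iota(\tilde L;f\mid V_l)\le\frac{\iota(L;f\mid V_k)}{\sqrt m}+\frac{2\Lambda}K.$$

The vectors $W_{k+1},\dots,W_{k+m}$ are functions of $f$ and of noise which is independent of $(f,V_k,L)$. By the chain rule and data processing,

$$\sum_{l=k}^{k+m-1}I(L;W_{l+1}\mid V_l)=I(L;W_{k+1},\dots,W_{k+m}\mid V_k)\le I(L;f\mid V_k).$$

Choose $l$ such that its summand is at most $I(L;f\mid V_k)/m$. Put

$$t:=K^{-l-1}/\kappa,\qquad G:=G_{l+1},\qquad Y:=W_{l+1}+tL.$$

By (6) we have $t\beta/R_l\le2\Lambda/K$. So Lemma 4 gives

$$(8)\qquad\iota(L;Y\mid V_l)\le\frac{\iota(L;f\mid V_k)}{\sqrt m}+\frac{2\Lambda}K.$$

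Next we use accretivity to show that $(V_l,Y)$ nearly determines $L$. Let $(f',L',G')$ be a conditionally independent copy of $(f,L,G)$ given $(V_l,Y)$, and put $w':=p(f')-u$. The vector $f+t(L+\kappa G)=f^\perp+Y$ is a function of $(V_l,Y)$. Therefore, almost surely,

$$f+t(L+\kappa G)=f'+t(L'+\kappa G').$$

Both $f$ and $f'$ lie in $X_0$ almost surely, so (1) with $\lambda=1/t$ yields

$$\|w-w'\|\le\|w-w'+(f-f')/t\|=\|(w-L)-(w'-L')-\kappa(G-G')\|.$$

It follows that

$$\|L-L'\|\le2\|w-L\|+2\|w'-L'\|+\kappa\|G\|+\kappa\|G'\|,$$

and hence $\mathbb E\|L-L'\|_\wedge\le4e(L)+\eta$.

Let $\tilde L$ be given by Lemma 5 with $V=V_l$. As a function of $(V_l,L)$ and a fresh variable, it is an $l$-label. We have $e(\tilde L)\le e(L)+\mathbb E\|L-L'\|_\wedge$, which gives the first inequality in (7). The second follows from (8).

*Step 3: conclusion.*

Start from the label of Step 1 and apply Step 2 $j$ times. This produces a $k$-label $\bar L$ with $k\le jm$. Since $\sqrt m\ge2$ and $m^{j/2}\ge K$, it satisfies

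$$e(\bar L)\le3\cdot5^j\eta=\frac\rho2,\qquad\iota(\bar L;f\mid V_k)\le\frac{\Lambda}{m^{j/2}}+\frac{4\Lambda}K\le\frac{5\Lambda}K=\rho.$$

Using a fresh variable, draw $L$ from the conditional law of $\bar L$ given $V_k$. The relative entropy of $\operatorname{law}(V_k,f,\bar L)$ with respect to $\operatorname{law}(V_k,f,L)$ is $I(\bar L;f\mid V_k)\le\rho^2/2$. By Pinsker's inequality these two laws are within $\rho/2$ in total variation. Thus $e(L)\le\rho$, which is (i).

Given $(V_k,L)$, the vectors $f^\perp$ and $L\in E$ are fixed, while $\xi$ is still Gaussian with covariance $R_k^2\mathrm{Id}$. Translating this Gaussian law by $-tL$ changes it in total variation by at most $t\beta/(2R_k)\le t\beta K^{jm}$. Integrating over $(V_k,L)$ gives (ii). □

The next lemma passes to the resolvent curve. To control all small $s$ at once, we transfer a one-dimensional maximal inequality in the manner of Calderón [5].

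**Lemma 7.** *Let $\varepsilon\in(0,1]$, $b\ge1$ and $\Gamma:=\Gamma_j(\rho)$. Then*

$$\mathbb P\Big(\|p(f)-u\|\le b\ \text{ and }\sup_{0<s\le\Gamma}\|z_s(f)-p(f)\|>\varepsilon\Big)\le\frac{320\,b\rho}{\varepsilon^2}.$$

**Proof:** Take $L$ from Lemma 6 and put $\varepsilon':=\varepsilon/4$ and $\theta:=\varepsilon'/(4b)$. For $q,g\in X$ let $\varphi(q,g):=0$ if $g\in X_0$ and $\|p(g)-u-q\|\le\varepsilon'$, and let $\varphi(q,g):=1$ otherwise. By Lemma 6 and Markov's inequality,

$$\mathbb E\varphi(L,f)\le\frac\rho{\varepsilon'},\qquad\mathbb E\varphi(L,f-tL)\le\frac\rho{\varepsilon'}+2\rho\le\frac{2\rho}{\varepsilon'}\quad(0\le t\le2\Gamma).$$

Let $\varphi^*$ be the indicator function of the Borel set of all $(q,g)$ such that

$$\exists s\in(0,\Gamma]\quad\int_0^s\varphi(q,g-tq)\,dt>\theta s.$$

For integrable $\psi\ge0$ on $\mathbb R$, the rising sun lemma bounds the measure of $\{\tau:\exists s>0\ \int_\tau^{\tau+s}\psi>\theta s\}$ by $\theta^{-1}\int\psi$. Consequently

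$$\int_0^\Gamma\varphi^*(q,g-tq)\,dt\le\frac1\theta\int_0^{2\Gamma}\varphi(q,g-tq)\,dt.$$

Insert $(q,g)=(L,f)$, take expectations and use Lemma 6(ii) on the left. This gives $\mathbb E\varphi^*(L,f)\le\rho+4\rho/(\theta\varepsilon')$. So $\varphi(L,f)=\varphi^*(L,f)=0$ outside an event of probability at most $5\rho/(\theta\varepsilon')=320b\rho/\varepsilon^2$.

Suppose that both values vanish and that $\|p(f)-u\|\le b$. Then $\|L\|\le2b$. Let $0<s\le\Gamma$. Since $\varphi^*(L,f)=0$, some $t\in[(1-2\theta)s,s]$ satisfies $\varphi(L,f-tL)=0$. For $x:=p(f-tL)$, inequality (2) gives

$$\|z_s(f)-x\|\le\|u-x+(t/s)L\|\le\varepsilon'+2\theta\|L\|\le2\varepsilon'.$$

Both $x$ and $p(f)$ are within $\varepsilon'$ of $u+L$. Hence $\|z_s(f)-p(f)\|\le4\varepsilon'=\varepsilon$. □

The remaining two lemmas are deterministic and pass from the curve to the algorithm. In both, $\varepsilon\in(0,1]$, $f\in Ap$ and $b\ge\max\{1,\|u-p\|,\|x_0-p\|\}$. We write $z_s:=z_s(f)$ and $y_n:=J^f_{\lambda_n}x_n$. By nonexpansivity, all the points $x_n,y_n,z_s$ are within $b$ of $p$.

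The first lemma compares the iteration with the curve on blocks, as in Ziliotto's Tauberian theorem [25].

**Lemma 8.** *Assume* (R)*. Let $\gamma_1:=\varepsilon^2/(900Mb)$, and suppose that $\|z_s-p\|\le\gamma_1$ for all $s\in(0,s_*]$. Put*

$$N:=\max\{\zeta(\varepsilon/(3b)),\zeta'(s_*)\},\qquad\Phi_1(\varepsilon,b,s_*):=S(\varepsilon/(3b),N)+2.$$

*Then $\|x_n-p\|\le\varepsilon$ for all $n\ge\Phi_1(\varepsilon,b,s_*)$.*

**Proof:** We have $z_s=J^f_{\lambda_{n+1}}(z_s+\lambda_{n+1}s(u-z_s))$, and therefore

$$(9)\qquad\|y_{n+1}-z_s\|\le(1-\alpha_n)\|y_n-z_s\|+2b\alpha_n|1-s/s_n|.$$

Let $\theta:=\varepsilon/(30Mb)$ and $n_0:=N$. Let $n_{k+1}$ be the least $n>n_k$ with $\sum_{i=n_k}^{n-1}\alpha_i\ge\theta$. For $n_k\le n<n_{k+1}$, condition (R) gives $|1-s_{n_k}/s_n|\le e^{M\theta}-1\le2M\theta$.

Put $d_n:=\|y_n-p\|-4bM\theta$. Applying (9) with $s=s_{n_k}\le s_*$ we get

$$d_n\le d_{n_k}\prod_{i=n_k}^{n-1}(1-\alpha_i)+2\gamma_1\qquad(n_k\le n\le n_{k+1}).$$

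The product over a complete block is at most $e^{-\theta}$, and $1+\sum_{i\ge0}e^{-i\theta}\le3/\theta$. So for $n\ge N$,

$$\|y_n-p\|\le b\prod_{i=N}^{n-1}(1-\alpha_i)+4bM\theta+\frac{6\gamma_1}\theta=b\prod_{i=N}^{n-1}(1-\alpha_i)+\frac\varepsilon3.$$

The claim follows from $\|x_{n+1}-p\|\le b\alpha_n+\|y_n-p\|$. □

The second lemma combines the strong nonexpansivity used in [1, 12] with the duality argument of Shioji and Takahashi [19].

**Lemma 9.** *Let $X$ be uniformly convex and uniformly smooth, and let $\lambda_n\ge\lambda>0$ for all $n$. Let*

$$\gamma_2:=\min\Big\{\frac{\varepsilon^2}{24b},\ \frac12\omega_J\Big(2b,\frac{\varepsilon^2}{12b}\Big)\Big\},$$

*and suppose that $\|z_{s_*}-p\|\le\gamma_2$. Put*

$$r:=\min\Big\{1,\frac{\lambda s_*\varepsilon^2}{48b}\Big\},\quad T:=\Big\lfloor\frac{2b}{\omega_S(b,r)}\Big\rfloor+1,\quad N:=\zeta\Big(\min\Big\{\frac{\gamma_2}{2b},\frac r{4bT}\Big\}\Big)+T.$$

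*Then $\|x_n-p\|\le\varepsilon$ for all $n\ge\Phi_2(\varepsilon,b,s_*):=S(\varepsilon^2/(2b^2),N)+1$.*

**Proof:** Let $a_n:=(x_n-y_n)/\lambda_n$. Then $f+a_n\in Ay_n$, so $y_n=J^f_{\lambda_{n+1}}(y_n+\lambda_{n+1}a_n)$. Since $\|x_{n+1}-y_n\|\le2b\alpha_n$, we obtain $\|y_{n+1}-y_n\|\le\lambda_{n+1}\|a_n\|+2b\alpha_n$ and then

$$(10)\qquad\|a_{n+1}\|\le\|a_n\|+4b\alpha_n/\lambda.$$

Fix $n\ge N$. From $\|x_{i+1}-p\|\le\|y_i-p\|+b\alpha_i$ we get

$$\sum_{i=n-T}^{n-1}\big(\|x_i-p\|-\|y_i-p\|\big)\le2b.$$

Some summand is smaller than $\omega_S(b,r)$, and for its index Lemma 3 gives $\|x_i-y_i\|<r$. By (10), $\|a_n\|\le2r/\lambda\le s_*\varepsilon^2/(24b)$.

Write $z:=z_{s_*}$. Accretivity gives $\langle a_n-s_*(u-z),J(y_n-z)\rangle\ge0$, whence

$$\langle u-p,J(y_n-z)\rangle\le2b\|a_n\|/s_*+2b\gamma_2\le\varepsilon^2/6.$$

As $\|(x_{n+1}-p)-(y_n-z)\|\le2\gamma_2$, Lemma 3 yields $\langle u-p,J(x_{n+1}-p)\rangle\le\varepsilon^2/4$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ now shows that

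$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\varepsilon^2/2\qquad(n\ge N).$$

Thus $\|x_n-p\|^2\le b^2\prod_{i=N}^{n-1}(1-\alpha_i)+\varepsilon^2/2$, which proves the claim. □

## 4 Proof of the main result

**Theorem 10.** *Let $A$ be m-accretive on a separable Banach space $X$. Let $\mu$ be a centered Gaussian measure of full support such that $f\in Ax$ is solvable for $\mu$-almost every $f$. Then almost surely the solution $p(f)$ is unique, and $z_s(f)\to p(f)$ as $s\downarrow0$ for every anchor.*

*Moreover, fix $u,x_0\in X$, a modulus of approximation $\beta$, numbers $\varepsilon,\delta\in(0,1]$ and an integer $j\ge1$. With $\Gamma_j$ from* (5)*, put*

$$b:=1+2\sigma\beta(\delta)+\|x_0-u\|,\qquad\Sigma(\gamma):=\Gamma_j\Big(\frac{\gamma^2\delta}{320b}\Big)\quad(0<\gamma\le1).$$

*Each of the following statements holds with probability at least $1-2\delta$.*

*(i) $\|z_s(f)-p(f)\|\le\varepsilon$ for all $s\in(0,\Sigma(\varepsilon)]$.*

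*(ii) If the parameters of $(*)$ satisfy* (R)*, then, with $\gamma_1,\Phi_1$ from Lemma 8,*

$$\forall n\ge\Phi_1(\varepsilon,b,\Sigma(\gamma_1))\quad\|x_n-p(f)\|\le\varepsilon.$$

*(iii) If $X$ is uniformly convex and uniformly smooth and $\lambda_n\ge\lambda>0$ for all $n$, then, with $\gamma_2,\Phi_2$ from Lemma 9,*

$$\forall n\ge\Phi_2(\varepsilon,b,\Sigma(\gamma_2))\quad\|x_n-p(f)\|\le\varepsilon.$$

*In particular, $x_n\to p(f)$ almost surely under the hypotheses of (ii) or (iii).*

**Remark 11.**

1. In (i) and (ii), the space, the measure and the operator enter the bounds only through $\sigma$ and $\beta$. In (iii) the moduli of $X$ enter as well. The integer $j$ may be chosen to optimize the bound.
2. A compact subset of $X$ is covered by finitely many arbitrarily small balls with centers in $H$. So one modulus, and hence one rate, serves all operators whose solutions lie in a given compact set. The same holds if the laws of their solutions form a tight family.

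**Proof of Theorem 10:** By Definition 1, the event $\operatorname{dist}(p(f)-u,\beta(\delta)B_H)\ge1$ has probability less than $\delta$. Outside this event, (3) gives

$$\max\{\|u-p(f)\|,\|x_0-p(f)\|\}\le b.$$

Let $\gamma\in(0,1]$, and apply Lemma 7 with $\gamma$ in place of $\varepsilon$ and $\rho=\gamma^2\delta/(320b)$. With probability at least $1-2\delta$ we then have both the preceding bound and

$$\sup_{0<s\le\Sigma(\gamma)}\|z_s(f)-p(f)\|\le\gamma.$$

The choice $\gamma=\varepsilon$ proves (i). The choice $\gamma=\gamma_1$ and Lemma 8 prove (ii). The choice $\gamma=\gamma_2$ and Lemma 9 prove (iii).

Since $\varepsilon$ and $\delta$ are arbitrary, each estimate implies almost sure convergence. Every anchor has a modulus of approximation. So for almost every $f$ we have $J^f_{1/s}u\to p(f)$ for all $u$ in a countable dense set, and by nonexpansivity for all $u\in X$. Any solution $p'$ satisfies $J^f_{1/s}p'=p'$ and must therefore equal $p(f)$. □

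**Corollary 12.** *In the setting of Theorem 10, let $\beta(\eta)=B\eta^{-a}$ with $B\ge1$ and $a\ge0$. Let $\alpha_n=1/(n+1)$, $\lambda_n=1$ and $x_0=u$, and put $\ell:=\log(e\sigma B/(\varepsilon\delta))$. There is a constant $C_a$, depending only on $a$, such that with probability at least $1-\delta$,*

$$\|z_s(f)-p(f)\|\le\varepsilon\ \text{ for all }s\le e^{-C_a\ell^2},\qquad\|x_n-p(f)\|\le\varepsilon\ \text{ for all }n\ge e^{C_a\ell^2}.$$

**Proof:** Apply (i) and (ii) with $\delta/4$ in place of $\delta$ and with $j:=\lceil\ell\rceil$. Condition (R) holds with $M=1$. In both applications the logarithms of $b$, $1/\rho$, $1/\eta$, $\beta(\eta)$ and $K$ are $O_a(\ell)$. Hence $m=O_a(1)$ and $\log(1/\Gamma_j(\rho))=O_a(\ell^2)$. Finally, we may take $\zeta(t)=\zeta'(t)=\lceil1/t\rceil$ and $S(t,N)=\lceil N/t\rceil$ for $t\le1$. □

## 5 An application, and the role of the hypotheses

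Let $F:\mathbb T^d\times\mathbb R^d\to\mathbb R$ be continuous, and suppose that for some $c\ge1$,

$$F(x,y)\ge|y|/c-c,\qquad F(x,0)\le c.$$

No convexity is assumed. We recall the standard facts on viscosity solutions (see [22]), for $f\in C(\mathbb T^d)$.

- For $s>0$ the equation $sv+F(x,Dv)=f$ obeys the comparison principle and has a unique solution $v_s$.
- There is a unique constant $\bar c(f)$ for which the cell problem $\bar c(f)+F(x,Dv)=f$ has a solution.
- We have $sv_s\to\bar c(f)$ uniformly. In particular, $\bar c$ is $1$-Lipschitz.

**Corollary 13.** *Let $k>d/2$ be an integer. Let $f$ be the continuous Gaussian field obtained by applying $(1-\Delta)^{-k/2}$ to white noise on $\mathbb T^d$. Almost surely, the solution $v$ of the cell problem is unique up to constants, and $v_s-\bar c(f)/s$ converges uniformly as $s\downarrow0$. Moreover, there is $C=C(d,k,c)$ such that for $\varepsilon,\delta\in(0,1]$, with probability at least $1-\delta$,*

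$$\operatorname{osc}(v_s-v)\le\varepsilon\quad\text{for all}\quad s\le\exp\Big(-C\log^2\frac e{\varepsilon\delta}\Big).$$

**Proof:** Let $X:=C(\mathbb T^d)/\mathbb R$, whose norm is half the oscillation. Let $A$ consist of the pairs $([v],[g])$ such that $F(x,Dv)=g$ in the viscosity sense. By the facts above, $A$ is m-accretive and surjective, and $z_s([f])=[v_s]$ for $u=0$. The Cameron–Martin space of $f$ is $W^{k,2}(\mathbb T^d)$. So the law of $[f]$ has full support, and the Cameron–Martin norm of $[h]$ is at most $\|h\|_{W^{k,2}}$.

Testing the cell problem at a minimum of $v$ gives $\bar c(f)\ge-\|f\|_\infty-c$. The subsolution inequality then shows that $v$ is Lipschitz with constant $\Lambda_f:=2c(c+\|f\|_\infty)$. Normalize $v$ to have mean zero. Its mollification at radius $r\le1$ is uniformly within $\Lambda_fr$ of $v$ and has $W^{k,2}$-norm at most $C_1\Lambda_fr^{1-k}$, where $C_1=C_1(d,k)\ge1$.

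Put $\bar\Lambda:=\mathbb E\Lambda_f$, $r:=\eta/(4\bar\Lambda)$ and $\beta(\eta):=C_1(4\bar\Lambda/\eta)^k$. The expectation in Definition 1 is at most

$$\mathbb P(\Lambda_f>4\bar\Lambda/\eta)+\bar\Lambda r\le\eta/2.$$

Theorem 10 and Corollary 12 now give uniqueness and the rate.

Finally, write $v_s=w_s+m_s$, where $w_s$ has mean zero and $m_s$ is constant. Almost surely $w_s\to v$ uniformly, and the equation for $v_s$ shows that $sm_s=\bar c(f-sw_s)$. A real Lipschitz function on a separable Banach space is Gâteaux differentiable almost everywhere for every Gaussian measure of full support ([3], Chapter 6). Hence, almost surely,

$$m_s-\frac{\bar c(f)}s=\frac{\bar c(f-sw_s)-\bar c(f)}s\longrightarrow-D\bar c(f)v.\qquad\square$$

We close by showing that the exceptional set, the modulus and some restriction on the parameters are all needed.

**Example 14.** On $\ell_1^2$ let $A(x,y):=(x,\psi(y)-g(x))$, where

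$$\psi(y):=\operatorname{sgn}(y)(|y|-1)_+,\qquad g(x):=\tfrac x2\sin\log|x|,\quad g(0):=0.$$

Since $\psi$ is nondecreasing and onto and $g$ is $1$-Lipschitz, $A$ is m-accretive and surjective. For $f=0$ and $u=(1,0)$, the second coordinate of $z_s(f)$ is $\frac1{2(1+s)}\sin\log\frac s{1+s}$, which has no limit. Oscillations of this kind are known from stochastic games ([23]).

**Example 15.** Let $X=\mathbb R$, let $A$ be the normal cone operator of $[-1,1]$, and let $f\sim N(0,B^{-2})$ with $B\ge1$. Take $u=x_0=0$ and $\lambda_n=1$. Then $p(f)=\operatorname{sgn}f$, and $\sigma=1$ and $\beta\equiv B$ are admissible. Since $|x_n|\le n|f|$, with probability greater than $1/2$ the error is at least $1/2$ for all $n\le B/2$.

**Proposition 16.** *There are $X$, $A$ and $\mu$ as in Theorem 10, and a sequence $(\alpha_n)\subset(0,1]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, such that $(*)$ with $\lambda_n=1$ and $u=x_0=0$ diverges for almost every $f$.*

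**Proof:** Let $X$ consist of all $(r,(v_k,w_k)_{k\ge1})$ with $v_k,w_k\to0$, with the norm $2|r|+\sup_k(|v_k|+|w_k|)$. Put $\tau_k:=4^{-k}$ and $g_k(r):=\operatorname{dist}(r,2^{-k}\mathbb Z)$. Define

$$A(r,(v_k,w_k)_k):=\Big(r,\ \big(v_k-g_k(r),\ \tau_k^2w_k-|v_k-g_k(r)|\big)_k\Big).$$

Consider the difference of two values of $I+\lambda A$. Its first coordinate contributes $2(1+\lambda)|\Delta r|$ to the norm, and its $k$-th block has $\ell_1$-norm at least $|\Delta v_k|+|\Delta w_k|-2\lambda|\Delta r|$. So $A$ is accretive. Solving successively for $r$, $v_k$ and $w_k$ shows that it is m-accretive.

Let $f=(a,(b_k,c_k)_k)$ have independent centered Gaussian coordinates, where $a$ has standard deviation $1$ and $b_k,c_k$ have standard deviation $\tau_k^3$. This law has full support. By the Borel–Cantelli lemma, almost surely

$$a\ne0,\qquad b_k,c_k=o(\tau_k^2),\qquad\operatorname{dist}(a,2^{-k-1}\mathbb Z)\ge3^{-k}\ \text{ for large }k.$$

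Fix such an $f$. It has the solution $r=a$, $v_k=g_k(a)+b_k$, $w_k=(c_k+|b_k|)/\tau_k^2$, which lies in $X$.

Let $(\alpha_n)$ consist of consecutive phases $k=1,2,\dots$, where phase $k$ repeats the pair $(\tau_k,2\tau_k)$ exactly $\tau_k^{-2}$ times. The bounded sequence $y_n=J_1^fx_n$ satisfies $y_{n+1}=J_1^f((1-\alpha_n)y_n)$. The coordinates $(r,v_k,w_k)$ evolve independently of the other blocks. In phase $k$, each pair of steps acts on them as a $(1-\tau_k)$-contraction for the norm $2|r|+|v|+|w|$.

Let $(r,v,w)$ be the fixed point of this contraction, and let $(r',v',w')$ be the point reached from it after the first of the two steps. Write $\tau:=\tau_k$, $h:=v-g_k(r)$ and $h':=v'-g_k(r')$. Then

$$\begin{aligned}2r'&=(1-\tau)r+a,&2r&=(1-2\tau)r'+a,\\v'+h'&=(1-\tau)v+b_k,&v+h&=(1-2\tau)v'+b_k,\\(1+\tau^2)w'&=(1-\tau)w+c_k+|h'|,\quad&(1+\tau^2)w&=(1-2\tau)w'+c_k+|h|.\end{aligned}$$

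Let $k\to\infty$. The first row gives $r,r'=a+O(\tau)$ and $r'-r=a\tau/3+o(\tau)$. For large $k$, the points $r$ and $r'$ therefore lie on the same linear piece of $g_k$.

The second row gives $\max\{|v|,|v'|\}\le2^{-k}+|b_k|$, and then $h+h'=o(\tau)$ and $v'-v=-h'+o(\tau)$. Thus $g_k(r')-g_k(r)=-3h'+o(\tau)$, so that $|h|$ and $|h'|$ both equal $|a|\tau/9+o(\tau)$. Eliminating $w'$ from the third row gives $w=2|a|/27+o(1)$.

These fixed points are bounded, and $(1-\tau_k)^{\tau_k^{-2}}\to0$. So at the end of phase $k$, the coordinate $w_k$ of $y_n$ is $2|a|/27+o(1)$. Every element of $X$ has $w_k\to0$, and hence $(y_n)$ has no limit in $X$. The same is true of $x_{n+1}=(1-\alpha_n)y_n$. □
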